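# Feature Learning Under Zeroth-Order Optimization: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization trains a network from loss values alone. Worst-case theory prices this at a factor $d$, the number of parameters, whereas kernel analyses of linearized models suggest no dependence on $d$. We show that for deep nonlinear networks that learn features, the price is the width $n\asymp\sqrt d$. With $T\gg n$ Gaussian directions in total, plain ZO descent reproduces the outputs and hidden features of backpropagation on every input. This holds under a tail condition on the backpropagation run, which we verify in several settings, including any fixed number of steps from Gaussian initialization. With $T\ll n$, every bounded combination of the directions acts on outputs and feature kernels as pure noise does. With $T$ proportional to $n$, we derive the exact infinite-width limit. Finally, no forward-only algorithm of any kind can train the lower layers of a random network by a bounded update with $o(n)$ passes. Plain ZO descent is therefore optimal for that task up to a constant.

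## 1 Introduction and Related Work

ZO optimization replaces backpropagation by finite differences along random directions. Classical theory charges a factor $d$ for this (Duchi et al., 2015; Nesterov & Spokoiny, 2017), yet the method fine-tunes models with billions of parameters (Malladi et al., 2023). Curvature-based analyses replace $d$ by an effective rank or a trace norm of the Hessian (Malladi et al., 2023; Yue et al., 2023; Akiyama, 2026). They control the loss or its gradient under an assumed curvature bound, and do not identify the network that is learned.

A second line of work asks how the model itself evolves. Zhang et al. (2026) introduce the Neural Zeroth-order Kernel and show that linear and linearized models follow first-order (FO) dynamics in expectation. Li et al. (2026) show that one linearized step is accurate with a number of directions independent of $d$. Hoy et al. (2026) observe that evolution strategies match gradient methods in accuracy with nearly orthogonal updates, and explain this on quadratic losses. Learning curves of perturbation methods are also known for linear networks (Werfel et al., 2003; Hiratani et al., 2022). These theories leave open whether ZO training learns the *features* that backpropagation learns in a nonlinear network, and at what cost.

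We address this question in the maximal update parametrization (Yang & Hu, 2021), where features move by order one at every width. Our contributions are: **(1)** a finite-width theorem under which ZO descent tracks backpropagation once $T\gg n$; **(2)** matching lower bounds for every method that combines Gaussian directions; **(3)** the exact limit at the threshold; **(4)** a lower bound of order $n$ for all forward-only algorithms.

Several tools are borrowed. Measuring updates in operator norm follows Yang et al. (2023). Truncating sub-Gaussian backward signals is used for mean-field networks by Nguyen & Pham (2023). The noiseless limit equations are those of Yang & Hu (2021) and Bordelon & Pehlevan (2022). Result (2) adapts Schechtman's (2006) approach to Dvoretzky's theorem; Larsen et al. (2022) use related geometry for training in random subspaces. Result (4) uses Gaussian conditioning as in Simchowitz et al. (2018) and is related to the limits of adjoint-free matrix recovery (Boullé et al., 2024).

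## 2 Preliminary

**Network.** There are $L\ge2$ hidden layers of width $n$. Inputs satisfy $x\in\mathbb R^p$, $p\le n$ and $\|x\|\le1$. The network is
$$a^0=\sqrt n\,x,\qquad h^l=\theta^la^{l-1},\qquad a^l=\varphi(h^l)\quad(1\le l\le L),\qquad f(x;\theta)=\theta^{L+1}a^L/\sqrt n. \tag{1}$$
It has $d\asymp n^2$ parameters. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\theta\|_{\rm op}=\max_l\|\theta^l\|_{\rm op}$, $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n=\|u\|/\sqrt n$. The *feature kernels* are $\Phi^l(x,x')=\langle a^l(x),a^l(x')\rangle_n$.

Backpropagation computes
$$b^L=\sqrt n\,(\theta^{L+1})^\top,\qquad \delta^l=\varphi'(h^l)\odot b^l,\qquad b^{l-1}=(\theta^l)^\top\delta^l.$$
Then $\nabla_{\theta^l}f=\delta^l(a^{l-1})^\top/n$ for $l\le L$, and $\nabla_{\theta^{L+1}}f=(a^L)^\top/\sqrt n$. *Gaussian initialization* means that $\theta_0$ has independent $\mathcal N(0,1/n)$ entries. With a learning rate of order one, this is the maximal update parametrization.

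**Loss.** Let $\mathcal L_i(\theta)=\mathcal L(f(x_i;\theta),y_i)$ and $\mathcal R=\frac1N\sum_{i\le N}\mathcal L_i$. For some $\kappa\ge1$ we assume:

- $\varphi\in C^2$ and $|\varphi(0)|,|\varphi'|,|\varphi''|\le\kappa$;
- $\mathcal L\ge0$, its derivative $\mathcal L'$ in $f$ is $\kappa$-Lipschitz, and $\mathcal L(0,y_i),|\mathcal L'(0,y_i)|\le\kappa$.

This covers tanh, GELU and SiLU, with the squared or logistic loss.

**Algorithms.** FO descent is $\bar\theta_{k+1}=\bar\theta_k-\eta\nabla\mathcal R(\bar\theta_k)$ with $\bar\theta_0=\theta_0$. ZO descent with $B$ directions per step is
$$\theta_{k+1}=\theta_k-\frac\eta B\sum_{j=kB+1}^{(k+1)B}\frac{\mathcal R_j(\theta_k+\epsilon z_j)-\mathcal R_j(\theta_k-\epsilon z_j)}{2\epsilon}\,z_j. \tag{2}$$
Here $z_j\sim\mathcal N(0,I_d)$ and $\mathcal R_j=\sum_i\pi_{ji}\mathcal L_i$. The $\pi_j$ are identically distributed probability vectors with uniform mean, which allows full batches and minibatches. All $z_j$ and $\pi_j$ are independent. Both methods run for $K$ steps, so $T=KB$ directions are used. The case $B=1$ is the algorithm of Malladi et al. (2023).

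Constants $C,c>0$ depend only on $L$, $\kappa$, and the radius $R$ and horizon $t$ where these appear. Constants $C',c'>0$ may depend on everything that is held fixed. When $n\to\infty$, the data and the law of $\pi_j$ are fixed.

## 3 The Square-Root Law

Proofs are deferred to Appendix B.

### 3.1 Evolution of deep networks above the threshold

A Gaussian direction has Euclidean norm of order $n$, but operator norm only of order $\sqrt n$. The network is Lipschitz in the smaller norm, so we study
$$\mathrm{Err}=\max_{k\le K}\|\theta_k-\bar\theta_k\|_{\rm op}.$$
The gradient is not Lipschitz uniformly in $n$, because $b^l$ can have large coordinates. We measure these by
$$\tau_M(\theta)=\max_{i\le N}\sum_{l\le L}\big\|b^l(x_i)\odot\mathbf 1\{|b^l(x_i)|>M\}\big\|_n.$$
Only the FO run needs small tails.

**Theorem 1.** *Let $\theta_0$ be deterministic, for example pretrained, and suppose $\|\bar\theta_k\|_{\rm op}\le R$ for $k\le K$. Let $\eta K\le t$, $n\le T\le e^n$ and $\epsilon\sqrt n\le1$. There is a constant $C$ such that, whenever $M\ge1$ and*
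$$\Gamma:=e^{CM}\Big(\sqrt{n/T}+\epsilon\sqrt n+\max_{k\le K}\tau_M(\bar\theta_k)\Big)\le1,$$
*we have $\mathrm{Err}\le\Gamma$ with probability at least $1-Ce^{-n}$. On this event, for all $k\le K$, all $l\le L$ and all $\|x\|\le1$,*
$$|f(x;\theta_k)-f(x;\bar\theta_k)|+\|h^l(x;\theta_k)-h^l(x;\bar\theta_k)\|_n\le C\Gamma.$$

The constant does not depend on $N$, on $p$, or on how $T$ is split into steps. The next two results verify the hypotheses on the FO run.

**Corollary 2.** *Let $\theta_0$ be Gaussian, $\epsilon\sqrt n\to0$ and $\alpha n\le T\le e^n$. Assume one of the following, where $t_0,c_0>0$ depend only on $L$ and $\kappa$.*

*(a) $K$ and $\eta$ are arbitrary and fixed.*

*(b) $K\to\infty$, and $\eta K=t\le t_0$ is fixed.*

*(c) $K\to\infty$, $\eta K=t$ is arbitrary and fixed, $\mathcal L=\frac12(f-y)^2$, and $\|y\|_N\le c_0\lambda^2$. Here $\lambda>0$ is the least eigenvalue of the limit of $[\Phi^L(x_i,x_j)/N]$ at initialization.*

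*Then, for every sufficiently large fixed $\alpha$, with probability tending to one,*
$$\mathrm{Err}\le\alpha^{-1/2}\exp\big(C'\sqrt{\log\alpha}\big),$$
*where $C'$ does not depend on $\alpha$. In case (c), also $\mathcal R(\bar\theta_K)\le\frac12e^{-\lambda t/2}\|y\|_N^2+o(1)$.*

Cases (b) and (c) include $B=1$. In case (c), ZO descent reaches any prescribed positive loss with $O(n)$ directions.

**Corollary 3.** *Suppose that the absolute row and column sums of $\theta_0^2,\dots,\theta_0^L$, the row norms of $\sqrt n\,\theta^1_0$, and the absolute entries of $\sqrt n\,\theta_0^{L+1}$ are at most $R$. This includes identity initialization of the hidden matrices. For every $t$, if $\eta K\le t$ and $n\le T\le e^n$, then with probability at least $1-Ce^{-n}$,*
$$\mathrm{Err}\le C\big(\sqrt{n/T}+\epsilon\sqrt n\big),$$
*provided the right side is at most one.*

### 3.2 Absence of feature learning below the threshold

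Call $\theta$ *reachable* if $\theta^l-\theta_0^l\in\operatorname{span}(z_1^l,\dots,z_T^l)$ for each $l$. The coefficients may depend on anything. This covers momentum, line search, layerwise learning rates, rank-based evolution strategies and any reuse of directions.

We compare reachable networks with networks that have only been perturbed by noise:
$$\theta[\rho]^l=\theta_0^l+\rho_l\,g^l/\sqrt n,\qquad g\sim\mathcal N(0,I_d).$$

**Theorem 4.** *Let $\theta_0$ be deterministic with $\|\theta_0\|_{\rm op}\le R$, and let $\mathcal X$ be a finite set of inputs. With probability at least $1-C/n$, every reachable $\theta$ with $\|\theta\|_{\rm op}\le R$ admits $\rho\in[0,8R]^{L+1}$ such that*
$$\big|O(\theta)-\operatorname{median}_g\,O(\theta[\rho])\big|\le C\sqrt{\frac{T+\log(n|\mathcal X|)}{n}}$$
*for all observables $O=f(x)$ and $O=\Phi^l(x,x')$ with $x,x'\in\mathcal X$.*

For $T\ll n$, the labels thus affect outputs and kernels only through $L+1$ noise levels. The kernels do not involve $\theta^{L+1}$, so their bound holds for a readout of any size. The proof needs only a Lipschitz activation and so includes ReLU.

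For Gaussian initialization, apply the theorem with centre $0$ and with $\sqrt n\,\theta_0$ as an extra direction. When $T=o(n)$, every bounded reachable network then has output $o(1)$ on the data, and has the kernels of an *untrained* network with rescaled layers.

The rate $\sqrt{n/T}$ is also optimal.

**Proposition 5.** *Fix $2\le l\le L$ and a deterministic $n\times n$ matrix $\bar\Delta$ with $s=\|\bar\Delta\|_{\rm op}>0$. Let $n\le T\le\big(sn/(8\|\bar\Delta\|)\big)^2$. With probability at least $1-4e^{-cT}$, every $\Delta\in\operatorname{span}(z^l_1,\dots,z_T^l)$ satisfies*
$$\|\Delta-\bar\Delta\|_{\rm op}\ge\frac s8\sqrt{\frac nT},\qquad|\langle\Delta,\bar\Delta\rangle|\le\frac{2\sqrt T}{n}\|\Delta\|\,\|\bar\Delta\|.$$

Take $\bar\Delta=\bar\theta_K^l-\theta_0^l$, whose Euclidean norm is bounded. In the settings of Section 3.1, if FO descent moves a hidden matrix by order one in operator norm and $\epsilon\sqrt n\to0$, then **$\mathrm{Err}\to0$ in probability if and only if $T/n\to\infty$**. In the range $n\ll T\ll n^2$, the two networks agree on every input while their updates to that matrix are asymptotically orthogonal.

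### 3.3 Evolution at the threshold

Let $V(\theta)=\mathbb E_\pi\|\nabla\mathcal R_1(\theta)\|^2$.

**Theorem 6.** *Let $\theta_0$ be Gaussian, let $K$ and $\eta$ be fixed, and suppose $\epsilon\sqrt n\to0$ and $B/n\to\alpha\in(0,\infty)$. ZO descent can be coupled with the iteration*
$$\tilde\theta_{k+1}=\tilde\theta_k-\eta\nabla\mathcal R(\tilde\theta_k)-\eta\sqrt{\frac{V(\tilde\theta_k)}{\alpha n}}\;g_k,\qquad\tilde\theta_0=\theta_0, \tag{3}$$
*driven by independent $g_k\sim\mathcal N(0,I_d)$, so that $\max_{k\le K}\|\theta_k-\tilde\theta_k\|_{\rm op}\to0$ in probability. The outputs and feature kernels of $\theta_k$ on the data converge in probability to the values given by Eq. (5) in Appendix A.1. Those equations depend on $\alpha$ only through*
$$v_k=1+\frac{\eta^2}{\alpha}\sum_{m<k}\lim_{n\to\infty}V(\tilde\theta_m). \tag{4}$$

Setting $v_k\equiv1$ gives the FO limit. At the threshold, ZO descent acts as backpropagation on a network whose random part has its variance inflated by $v_k$.

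### 3.4 Arbitrary forward-only algorithms

A *forward-only algorithm with $q$ passes* knows the data and the architecture, but not $\theta_0$. It adaptively chooses $q$ pairs $(\Delta,x)$. For each pair it observes, exactly, the output and all pre-activations of the network $\theta_0+\Delta$ on $x$. Its computation is unrestricted. This covers low-rank, sparse and activation-guided perturbations, as well as coordinatewise preconditioning.

**Theorem 7.** *Let $\theta_0$ be Gaussian and fix an input $x$. Every forward-only algorithm with $q$ passes obeys the following bounds.*

*(a) If $\varphi$ is nonconstant, $\|x\|=1$ and $l\le L-1$, then any estimate $\widehat G$ it returns for $G=\nabla_{\theta^l}f(x;\theta_0)$ satisfies*
$$\|\widehat G-G\|_{\rm op}^2\ge\big(1-C'q/n-o_{\mathbb P}(1)\big)\|G\|_{\rm op}^2.$$

*(b) If it returns $\Delta$ with $\|\Delta\|_{\rm op}\le R$, $\Delta^L=0$ and $\Delta^{L+1}=0$, then with probability at least $1-C/n$,*
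$$|f(x;\theta_0+\Delta)|\le C\sqrt{(q+\log n)/n}.$$

By (a), $o(n)$ passes estimate a lower-layer gradient no better than the guess zero. Part (b) determines the query complexity of a training task.

**Corollary 8.** *Let $\theta_0$ be Gaussian, and train layers $1,\dots,L-1$ subject to $\|\theta-\theta_0\|_{\rm op}\le1$. Assume that the norm of the initial gradient in these layers has a positive limit. There are $\gamma,c',C'>0$ such that, with probability tending to one:*

- *one backpropagation step lowers $\mathcal R$ by $\gamma$;*
- *ZO descent with $B=1$ does so within $C'n$ forward passes;*
- *any given forward-only algorithm with $c'n$ passes fails to do so.*

The assumption holds, for example, for one unit input with $\mathcal L'(0,y)\ne0$ and nonconstant $\varphi$. For $L\ge3$ there are $\Theta(n^2)$ trained parameters, so the complexity is $\Theta(\sqrt d)$.

### 3.5 Extension to residual and attention networks

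Consider a fixed finite program on vectors in $\mathbb R^n$ and scalars, with scalar output, built from the instructions
$$u=\mathbf 1,\quad u=\sqrt n\,\theta^lx',\quad u=\theta^lv,\quad u=\varphi(v),\quad u=sv+s'v',\quad s=\langle u,v\rangle_n,\quad s=\psi(s_1,\dots,s_m).$$
Here $x'$ is an input token or a constant with $\|x'\|\le1$, $\psi\in C^2$, and weights may be shared. This class contains biases, residual connections and regularized layer normalization without trainable gains. It also contains softmax attention with scores $\langle u,v\rangle_n$, at fixed context length and number of heads.

**Proposition 9.** *Theorem 1, Corollary 2(a), Theorem 4 and the coupling in Theorem 6 hold for every such program, with constants depending on the program. Features are now the vectors of the program, and $\tau_M$ sums over the adjoints $n\,\partial f/\partial u$ of the instructions $u=\varphi(v)$.*

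## 4 Conclusion

In the feature-learning regime, replacing backpropagation costs on the order of $\sqrt d$ forward passes. Below this budget Gaussian directions act as noise, and above it they recover the network that backpropagation finds.

Three limits remain. Our constants grow with the depth and the horizon. The upper bounds require a smooth activation. For Gaussian initialization with a growing number of steps, we verify the tail condition only for short horizons or small labels. Theorem 1 reduces the remaining cases to a question about FO descent alone.

# Appendix

## A Additional Discussions

### A.1 Derivation of the limit equations

We use the Master Theorem for tensor programs (Yang & Hu, 2021, Theorem 7.4 of the full version). A tensor program starts from independent $n\times n$ matrices with $\mathcal N(0,1/n)$ entries and from standard Gaussian vectors. It applies a fixed finite sequence of these operations:

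- multiplication by a matrix or its transpose;
- a coordinatewise pseudo-Lipschitz map of vectors and scalars, or the coordinate average of such a map;
- a continuous function of scalars.

The theorem states that, almost surely, each scalar converges to a constant. Also, the coordinate average of any pseudo-Lipschitz function of vectors $u,u',\dots$ converges to its expectation at scalar variables $Z_u,Z_{u'},\dots$. Coordinatewise maps act on these variables directly, and
$$Z_{Wu}=\hat Z_{Wu}+\sum_{u'}Z_{u'}\,\mathbb E\big[\partial Z_u/\partial\hat Z_{W^\top u'}\big],$$
where the sum runs over earlier products $W^\top u'$. The $\hat Z_{Wu}$ are centred and jointly Gaussian, with $\mathbb E\hat Z_{Wu}\hat Z_{Wu'}=\mathbb EZ_uZ_{u'}$. The families of different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial vectors. Derivatives treat the $\hat Z$ as distinct formal variables.

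Index step–example pairs by $\mu=(k,i)$, and write $|\mu|=k$ and $r_\mu=\mathcal L'(f(x_i;\tilde\theta_k),y_i)$. With $s_m=\eta\sqrt{V(\tilde\theta_m)/\alpha}$, iteration (3) gives, for $l\le L$,
$$\tilde\theta^l_k=\theta_0^l-\sum_{m<k}s_m\frac{g_m^l}{\sqrt n}-\frac\eta N\sum_{|\nu|<k}r_\nu\frac{\delta^l_\nu(a_\nu^{l-1})^\top}{n}.$$
The readout has an analogous expansion. Hence $K$ steps form a tensor program. Using the same letters for the limit variables, we get $a^l_\mu=\varphi(h^l_\mu)$, $\delta^l_\mu=\varphi'(h^l_\mu)b^l_\mu$, $f_\mu=\mathbb E[b^L_\mu a^L_\mu]$ and
$$
\begin{aligned}
h^l_\mu&=\xi^l_\mu+\sum_{|\nu|<|\mu|}A^l_{\mu\nu}\delta^l_\nu,\qquad b^l_\mu=\zeta^l_\mu+\sum_{|\nu|\le|\mu|}D^l_{\mu\nu}a^l_\nu,\\
A^l_{\mu\nu}&=v_{|\nu|}\,\mathbb E\frac{\partial a^{l-1}_\mu}{\partial\zeta^{l-1}_\nu}-\frac{\eta r_\nu}{N}\mathbb E[a^{l-1}_\mu a^{l-1}_\nu],\\
D^l_{\mu\nu}&=v_{|\nu|}\,\mathbb E\frac{\partial\delta^{l+1}_\mu}{\partial\xi^{l+1}_\nu}-\mathbf 1_{|\nu|<|\mu|}\frac{\eta r_\nu}{N}\mathbb E[\delta^{l+1}_\mu\delta^{l+1}_\nu],\\
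\mathbb E[\xi^l_\mu\xi^l_\nu]&=v_{|\mu|\wedge|\nu|}\,\mathbb E[a^{l-1}_\mu a^{l-1}_\nu],\qquad\mathbb E[\zeta^l_\mu\zeta^l_\nu]=v_{|\mu|\wedge|\nu|}\,\mathbb E[\delta^{l+1}_\mu\delta^{l+1}_\nu].
\end{aligned}\tag{5}
$$
The families $\xi^l,\zeta^l$ are independent centred Gaussians. At the boundary, $\mathbb E[a^0_\mu a^0_\nu]=\langle x_\mu,x_\nu\rangle$ and $\delta^{L+1}=1$, and the derivatives of $a^0$ and $\delta^{L+1}$ are zero.

The factors $v$ arise as follows. The matrix $\theta_0^l$ contributes $1$ to each covariance and each derivative term. The matrix $g^l_m/\sqrt n$ contributes $s_m^2$ exactly when $m<|\mu|\wedge|\nu|$. Summing gives (4). Finally,
$$\lim_{n\to\infty} V(\tilde\theta_k)=\sum_{i,j}\mathbb E[\pi_{1i}\pi_{1j}]\,r_{ki}r_{kj}\sum_{l=1}^{L+1}\mathbb E[\delta^l_{ki}\delta^l_{kj}]\,\mathbb E[a^{l-1}_{ki}a^{l-1}_{kj}],$$
so the recursion is closed. FO descent is the case $s_m=0$.

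Since $|a|\le\kappa(1+|h|)$ and $|\delta|\le\kappa|b|$, each variable in (5) grows at most linearly in finitely many Gaussians. It is therefore sub-Gaussian. The function $b^2\mathbf 1_{|b|>M}$ is at most the pseudo-Lipschitz function $4(|b|-M/2)_+^2$. Hence, for fixed $K$, almost surely,
$$\limsup_{n\to\infty}\max_{k\le K}\tau_M(\tilde\theta_k)\le C'e^{-c'M^2}. \tag{6}$$
The same holds for $\bar\theta_k$. The constants depend only on $L$ and the sub-Gaussian norms of the $b^l_\mu$.

### A.2 Scope of the lower bounds

Theorem 4 lets all layers train but restricts the directions. Theorem 7(b) allows all directions but freezes the top two layers. Some restriction is needed for a bound on the loss, since an algorithm that sees $a^L$ can fit the readout by regression after $N$ passes. That procedure learns no features.

## B Detailed Proofs

An $m\times m'$ standard Gaussian matrix has largest singular value at most $\sqrt m+\sqrt{m'}+u$ with probability at least $1-e^{-u^2/2}$. For $m\ge m'$, its least singular value is at least $\sqrt m-\sqrt{m'}-u$ with the same probability (Davidson & Szarek, 2001).

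In particular, the symmetric convex set $S=\{z:\|z\|_{\rm op}\le4\sqrt n\}$ has Gaussian measure at least $1-(L+1)e^{-2n}$. Its Euclidean projection $\Pi$ is odd and 1-Lipschitz. Also, Gaussian initialization has $\|\theta_0\|_{\rm op}\le3$ for all large $n$, almost surely.

We begin with four lemmas.

**Lemma 10 (stability).** *Let $\|\theta\|_{\rm op},\|\bar\theta\|_{\rm op}\le R$ and $e=\|\theta-\bar\theta\|_{\rm op}$. Bars denote values at $\bar\theta$.*

*(i) The $\|\cdot\|_n$ norms of $h^l,a^l,b^l,\delta^l$ are at most $C$, as are $|f|$, $\|\nabla f\|$ and $\|\nabla\mathcal L_i\|$.*

*(ii) $\|h^l-\bar h^l\|_n+\|a^l-\bar a^l\|_n+|f-\bar f|\le Ce$.*

*(iii) On training inputs and for $M\ge1$, each of $\|b^l-\bar b^l\|_n$, $\|\nabla f(\theta)-\nabla f(\bar\theta)\|$ and $\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_i(\bar\theta)\|$ is at most $C(Me+\tau_M(\bar\theta))$.*

*Proof.* Parts (i) and (ii) follow by induction over layers, using $\|\theta^lu\|_n\le R\|u\|_n$ and $\|\nabla_{\theta^l}f\|=\|\delta^l\|_n\|a^{l-1}\|_n$. For (iii), write
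$$\delta^l-\bar\delta^l=\varphi'(h^l)\odot(b^l-\bar b^l)+(\varphi'(h^l)-\varphi'(\bar h^l))\odot\bar b^l.$$
Splitting the coordinates according to whether $|\bar b^l|\le M$ gives
$$\|\delta^l-\bar\delta^l\|_n\le\kappa\|b^l-\bar b^l\|_n+CMe+2\kappa\tau_M(\bar\theta).$$
Also $\|b^L-\bar b^L\|_n\le e$ and $\|b^{l-1}-\bar b^{l-1}\|_n\le R\|\delta^l-\bar\delta^l\|_n+Ce$. The factor $M$ never multiplies a backward error, so downward induction gives a bound linear in $M$. The gradient formulas and the Lipschitz continuity of $\mathcal L'$ finish the proof. ∎

**Lemma 11 (noise in operator norm).** *Let $(c_j,z_j)_{j\le T}$ be adapted to a filtration $(\mathcal F_j)$, where each $c_j:\mathbb R^d\to\mathbb R$ is a random odd $\Lambda$-Lipschitz function. Suppose that, given $\mathcal F_{j-1}$, the vector $z_j$ is standard Gaussian and independent of $c_j$. Put $m_j=\mathbb E[\nabla c_j(z_j)\mid\mathcal F_{j-1}]$. With probability at least $1-Ce^{-n}$,*
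$$\max_{J\le T}\Big\|\sum_{j\le J}\big(c_j(z_j)z_j-m_j\big)\Big\|_{\rm op}\le C\Lambda(\sqrt{nT}+n).$$

*Proof.* Take $\Lambda=1$. By Gaussian integration by parts, the summands are martingale differences.

Fix a layer $l$ and unit vectors $u,w$. The variable $c_j(z_j)$ is conditionally centred because $c_j$ is odd, and is sub-Gaussian by Gaussian concentration. Its product with $u^\top z_j^lw\sim\mathcal N(0,1)$ is therefore sub-exponential with bounded norm. So $X_j=u^\top(c_j(z_j)z^l_j-m_j^l)w$ satisfies $\mathbb E[e^{\beta X_j}\mid\mathcal F_{j-1}]\le e^{C\beta^2}$ for $|\beta|\le c$.

Take $\beta=c\min(1,\sqrt{n/T})$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\max_J\sum_{j\le J}X_j\ge C_1(\sqrt{nT}+n)\Big)\le e^{-cC_1n+Cc^2n}.$$
The operator norm is at most twice the maximum over $1/4$-nets of the two spheres, and these nets contain at most $9^{2n}$ pairs. A union bound with $C_1$ large proves the lemma. ∎

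**Lemma 12 (random subspaces).** *Let $F$ be 1-Lipschitz on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$, with $m\le L+1$ and $\sum_l d_l\le d$. Let $Z^l$ be independent $d_l\times T$ standard Gaussian matrices, and write $Zc=(Z^lc^l)_l$. For $0<\beta\le1/2$, with probability at least $1-\beta$,*
$$\sup_{\max_l\|c^l\|\le R}\big|F(Zc)-\mathbb E_gF(\|c^1\|g^1,\dots,\|c^m\|g^m)\big|\le C\sqrt{T+\log(d/\beta)}.$$

*Proof.* First fix the radii $\|c^l\|$. For $c,\tilde c$ with these radii, put $c_\pm=(c\pm\tilde c)/2$. Then $c_+^l\perp c_-^l$ for each $l$, so $Zc_+$ and $Zc_-$ are independent. Given $Zc_+$, the difference
$$F(Zc)-F(Z\tilde c)=F(Zc_++Zc_-)-F(Zc_+-Zc_-)$$
is an odd 2-Lipschitz function of $Zc_-$. It is therefore sub-Gaussian with norm at most $C\|c-\tilde c\|$.

The index set is bounded in $\mathbb R^{mT}$. Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), together with Gaussian concentration at one point. The supremum at fixed radii is then at most $C(\sqrt T+u)$ with probability at least $1-4e^{-u^2}$.

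Now take a union bound over a grid of radii with mesh $d^{-1/2}$, using $u^2=C\log(d/\beta)$. Rounding the radii down to the grid changes the expectation by at most $1$. It changes $F(Zc)$ by at most $\sqrt{m/d}\,\max_l\|Z^l\|_{\rm op}$. This is at most $C(\sqrt T+u)$ outside an event of probability $me^{-u^2/2}$. ∎

The last lemma makes (6) uniform in the number of steps. For the FO equations, that is (5) with $v\equiv1$, put
$$w_\nu=\eta|r_\nu|/N,\qquad W_K=\sum_{|\nu|<K}w_\nu.$$
Let $G_0\ge1$ bound $\|\nabla f\|$ and $|\mathcal L'|$ on the ball $\|\theta\|_{\rm op}\le4$.

**Lemma 13 (tails of backpropagation).** *There is $w_*\in(0,1/(2G_0)]$, depending only on $L$ and $\kappa$, with the following property. For every $K$ and $\eta$ with $W_K\le w_*$, we have $\|b^l_\mu\|_{\psi_2}\le C$ for all $l$ and all $|\mu|\le K$.*

*Proof.* By induction on $k$, almost surely,
$$\|\bar\theta_k-\theta_0\|\le G_0W_k+o(1). \tag{7}$$
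So the run stays in the ball of radius 4. By Lemma 10(i), the limit variables $a,b,\delta$ have second moments at most some $C_0=C_0(L,\kappa)\ge1$. By (5), so do $\xi$ and $\zeta$. Define
$$P_1=1,\quad P_{l+1}=2\kappa^2P_l+C_0,\qquad Q_L=1,\quad Q_{l-1}=2\kappa\sqrt{C_0}+2\kappa^2Q_l+C_0.$$
These numbers do not depend on $w_*$. We claim that
$$|A^l_{\mu\nu}|\le P_lw_\nu,\qquad\sum_\nu|D^l_{\mu\nu}|\le Q_l. \tag{8}$$
The claim is immediate for $A^1$ and $D^L$. We prove the rest in the order in which the rows are computed: by increasing step, and within a step first upward for $A$ and then downward for $D$. Fix a layer, drop its index, and assume (8) for its rows computed so far.

*Tails.* Let $m_h$ and $m_b$ be the largest $\psi_2$ norms of the variables $h_\mu$ and $b_\mu$ computed so far. They are finite, and (5) gives
$$m_h\le C_1+\kappa Pw_*m_b,\qquad m_b\le C_1+\kappa Q(C_1+m_h),$$
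where $C_1$ depends only on $C_0$. If $\kappa^2PQw_*\le1/2$, then
$$m_b\le6\kappa C_1Q. \tag{9}$$

*Derivatives.* Differentiate (5) in a deterministic direction $(\dot\xi,\dot\zeta)$, and put $Y_k=\max_{|\mu|\le k}|\dot h_\mu|$. Then
$$|\dot\delta_\nu|\le\kappa|\dot\zeta_\nu|+(\kappa|b_\nu|+\kappa^2Q)Y_{|\nu|},\qquad Y_k\le\|\dot\xi\|_\infty+P\sum_{|\nu|<k}w_\nu|\dot\delta_\nu|.$$
The discrete Gronwall inequality yields
$$Y_k\le\Big(\|\dot\xi\|_\infty+\kappa P\sum_{|\nu|<k}w_\nu|\dot\zeta_\nu|\Big)\,\Xi,\qquad\Xi=\exp\Big(P\sum_{|\nu|<k}w_\nu(\kappa|b_\nu|+\kappa^2Q)\Big).$$
By Jensen's inequality and (9),
$$\mathbb E\,\Xi^2\le\max_\nu\mathbb E\exp\big(2Pw_*(\kappa|b_\nu|+\kappa^2Q)\big)\le4$$
once $PQw_*$ is small enough. We choose $w_*$ so that both smallness conditions hold in every layer.

*Next rows.* Take $\dot\xi=0$ and let $\dot\zeta$ be the $\nu$th coordinate vector. This gives $\mathbb E|\partial a_\mu/\partial\zeta_\nu|\le2\kappa^2Pw_\nu$, which proves (8) for row $\mu$ of $A^{l+1}$.

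Next take $\dot\zeta=0$ and $\dot\xi_\nu=\operatorname{sign}\mathbb E[\partial\delta_\mu/\partial\xi_\nu]$. By Cauchy–Schwarz,
$$\sum_\nu\big|\mathbb E[\partial\delta_\mu/\partial\xi_\nu]\big|=\mathbb E\dot\delta_\mu\le2(\kappa\sqrt{C_0}+\kappa^2Q).$$
This proves (8) for row $\mu$ of $D^{l-1}$. The induction is complete, and (9) is the required bound. ∎

### B.1 Proof of Theorem 1

Put $e_k=\|\theta_k-\bar\theta_k\|_{\rm op}$ and $\tau=\max_k\tau_M(\bar\theta_k)$. Let $k_*$ be the first $k$ with $e_k>1$. For a query $j$ in step $k$, define
$$c_j(z)=\mathbf 1_{k<k_*}\,\frac{\mathcal R_j(\theta_k+\epsilon\Pi z)-\mathcal R_j(\theta_k-\epsilon\Pi z)}{2\epsilon}.$$
For $k<k_*$, both arguments lie in the ball of radius $R+5$. So $c_j$ is odd and $C$-Lipschitz by Lemma 10(i), and Lemma 11 applies with the natural filtration.

For $k<k_*$ and $z$ in the interior of $S$, averaging over $\pi_j$ gives
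$$\mathbb E_\pi\nabla c_j(z)=\tfrac12\big(\nabla\mathcal R(\theta_k+\epsilon z)+\nabla\mathcal R(\theta_k-\epsilon z)\big).$$
Both points are within $e_k+4\epsilon\sqrt n$ of $\bar\theta_k$ in operator norm. Outside $S$ we use $\|\nabla c_j\|\le C$. Lemma 10(iii) then gives
$$\|m_j-\nabla\mathcal R(\bar\theta_k)\|\le C\big(Me_k+M\epsilon\sqrt n+\tau+e^{-2n}\big).$$

Since $T\le e^n$, with probability at least $1-Ce^{-n}$ all $z_j$ lie in $S$ and the bound of Lemma 11 holds. On this event, $c_j(z_j)$ is the coefficient in (2) for every step before $k_*$. We have $\eta/B\le t/T$, $n\le T$ and $e^{-2n}\le\sqrt{n/T}$. Hence, for $k\le\min(k_*,K)$,
$$e_k\le C\big(\sqrt{n/T}+M\epsilon\sqrt n+\tau\big)+CM\eta\sum_{m<k}e_m.$$
Gronwall's inequality gives $e_k\le\Gamma\le1$, so $k_*>K$. The last assertion follows from Lemma 10(ii). ∎

### B.2 Proof of Corollary 2

It suffices to show that, almost surely, the FO run eventually stays in a fixed ball and
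$$\limsup_{n\to\infty}\max_{k\le K}\tau_M(\bar\theta_k)\le C'e^{-c'M^2}. \tag{10}$$
Indeed, we then apply Theorem 1 conditionally on $\theta_0$, with $M$ a large multiple of $\sqrt{\log\alpha}$.

In case (a), boundedness follows by applying Lemma 10(i) $K$ times, and (10) is (6). For (b) and (c) we use a coarse FO run $\hat\theta$, with a fixed number $K'$ of steps of size $\eta'=t/K'$.

*The coarse run in case (b).* Take $t_0=w_*/G_0$. The run moves by at most $G_0^2t\le1/2$, so it stays in the ball of radius 4. Hence $W_{K'}\le G_0t\le w_*$.

*The coarse run in case (c).* We show by induction that, for all sufficiently small $\eta'$, the limit residuals satisfy
$$\|r_k\|_N\le(1-\eta'\lambda/4)^k\|y\|_N. \tag{11}$$
For $k=0$ this holds because the limit output is zero. Suppose it holds up to step $k$. Then $W_{k+1}\le4\|y\|_N/\lambda\le4c_0\lambda$. Since $\lambda\le C$, this is at most $w_*$ for small $c_0$.

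Let $\Theta_k$ be the limit of $[\langle\nabla f(x_i),\nabla f(x_j)\rangle/N]$ at step $k$. It dominates the limit of $[\Phi^L(x_i,x_j)/N]$. By (7) and Lemma 10(ii), its eigenvalues lie in $[\lambda-CW_k,G_0^2]$, which is contained in $[\lambda/2,G_0^2]$ for small $c_0$.

The next step has limiting length at most $G_0\eta'\|r_k\|_N$. Taylor's formula and Lemmas 10(iii) and 13 give
$$\|r_{k+1}-(I-\eta'\Theta_k)r_k\|_N\le C\eta'\|r_k\|_N\big(M\eta'+e^{-cM^2}\big).$$
Choose $M$ large and then $\eta'\le G_0^{-2}$ small, both independently of $k$, so that the right side is at most $\eta'\lambda\|r_k\|_N/4$. This proves (11), and hence $W_{K'}\le w_*$.

*From the coarse run to the actual run.* In both cases, Lemma 13 shows that $\hat\theta$ satisfies (10) with constants independent of $K'$.

View both runs as step functions of time $s\in[0,t]$, and let $e(s)$ be their distance in operator norm. Until $e$ first exceeds one, both have bounded gradients. Each then satisfies the integral equation of gradient flow up to an error of the order of its step size. Lemma 10(iii) gives
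$$e(s)\le C(\eta+\eta')+C\int_0^s\Big(M'e(u)+\max_k\tau_{M'}(\hat\theta_k)\Big)du.$$
Since $\eta\to0$, Gronwall's inequality yields
$$\limsup_{n\to\infty}\sup_se(s)\le e^{CM'}\big(\eta'+e^{-cM'^2}\big)$$
whenever the right side is below one. In particular, $\bar\theta$ eventually stays in the ball of radius 5.

Taking $M'$ large and then $K'$ large makes $M'e(s)+\max_k\tau_{M'}(\hat\theta_k)$ arbitrarily small in the limit, uniformly in $s$. By Lemma 10(iii), the same holds for $\|\bar b^l-\hat b^l\|_n$. The elementary inequality
$$|u|\mathbf 1_{|u|>2M}\le2|u-u'|+|u'|\mathbf 1_{|u'|>M}$$
now transfers (10) from $\hat\theta$ to $\bar\theta$. The loss bound in (c) follows from (11) by the same comparison. ∎

### B.3 Proof of Corollary 3

Suppose the FO run stays in a ball of radius $R_1$ up to step $k$. Let $U_m$ be one plus the largest absolute coordinate of any $h^l(x_i)$ or $b^l(x_i)$ at step $m$. With $\mu=(m,i)$ and $m\le k$, summing the updates gives
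$$h^l_\mu=\theta_0^la^{l-1}_\mu-\frac\eta N\sum_{|\nu|<m}r_\nu\langle a_\nu^{l-1},a_\mu^{l-1}\rangle_n\delta^l_\nu,$$
$$b^{l-1}_\mu=(\theta_0^l)^\top\delta^l_\mu-\frac\eta N\sum_{|\nu|<m}r_\nu\langle\delta^l_\nu,\delta^l_\mu\rangle_na_\nu^{l-1},$$
and $b^L_\mu=\sqrt n(\theta_0^{L+1})^\top-\frac\eta N\sum_{|\nu|<m}r_\nu a_\nu^L$.

The residuals and inner products are bounded by Lemma 10(i). The hypotheses on $\theta_0$ and induction over layers give $U_m\le C+C\eta\sum_{m'<m}U_{m'}$. Thus $U_m\le M_1$ for a constant $M_1=M_1(L,\kappa,R,R_1,t)$, and $\tau_{M_1}(\bar\theta_m)=0$.

It remains to find $R_1$. Take $R_1=R+\sqrt{2t\mathcal R(\theta_0)}$, and note that $\|\theta_0\|_{\rm op}\le R$ and $\mathcal R(\theta_0)\le C$. For $\eta$ below a constant $\eta_0$, Lemma 10(iii) gives
$$\mathcal R(\bar\theta_{m+1})\le\mathcal R(\bar\theta_m)-\tfrac\eta2\|\nabla\mathcal R(\bar\theta_m)\|^2\qquad(m\le k).$$
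By Cauchy–Schwarz, $\|\bar\theta_{k+1}-\theta_0\|\le\sqrt{2t\mathcal R(\theta_0)}$, so the run never leaves the ball. For $\eta>\eta_0$ there are at most $t/\eta_0$ steps, and iterating Lemma 10(i) gives a constant radius. Theorem 1 with $M=M_1$ concludes the proof. ∎

### B.4 Proof of Theorem 4

The observables are bounded on the ball of radius $R$. We may therefore assume that $n$ is large and $T\le n/4$, since otherwise $\rho=0$ works.

Write $\theta^l-\theta_0^l=n^{-1/2}\sum_jc_j^lz_j^l$ and $\rho_l=\|c^l\|$. The first columns of $z_1^l,\dots,z^l_T$ (their single rows, for the readout) form an $n\times T$ Gaussian matrix. Its least singular value is at least $\sqrt n/4$ with probability at least $1-e^{-n/32}$. On this event $\rho_l\le4\|\theta^l-\theta^l_0\|_{\rm op}\le8R$.

Let $\Pi'$ be the Euclidean projection onto $\{\|\theta\|_{\rm op}\le33R\}$, and put $F(y)=O(\Pi'(\theta_0+y/\sqrt n))$. By Lemma 10(i) and (ii), $F$ is $C/\sqrt n$-Lipschitz. Also $O(\theta)=F(Zc)$, where $Z^l$ has columns $z^l_j$.

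Apply Lemma 12 with a union bound over the at most $(L+1)|\mathcal X|^2$ observables. This proves the theorem with $\mathbb E_gF((\rho_lg^l)_l)$ in place of the median.

For $g\in S$ we have $F((\rho_lg^l)_l)=O(\theta[\rho])$. By Gaussian concentration, $O(\theta[\rho])$ is thus within $C/\sqrt n$ of that expectation with probability greater than $1/2$. Hence so is each of its medians. ∎

### B.5 Proof of Proposition 5

The span is a uniformly random $T$-dimensional subspace of $\mathbb R^{n^2}$. The projection of a fixed unit vector onto it has norm at most $2\sqrt T/n$ with probability at least $1-2e^{-cT}$ (Vershynin, 2018, Lemma 5.3.2). Applying this to $\bar\Delta/\|\bar\Delta\|$ gives the second inequality.

Apply it also to $uw^\top$, where $u,w$ are the leading singular vectors of $\bar\Delta$. If $\|\Delta-\bar\Delta\|_{\rm op}>s/2$, the first inequality holds. Otherwise $u^\top\Delta w\ge s/2$, so $\|\Delta\|\ge sn/(4\sqrt T)$. Then
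$$\|\Delta-\bar\Delta\|_{\rm op}\ge\frac{\|\Delta\|-\|\bar\Delta\|}{\sqrt n}\ge\frac s8\sqrt{\frac nT}.\qquad∎$$

### B.6 Proof of Theorem 6

We construct the $g_k$ by induction. Suppose $e_k=\|\theta_k-\tilde\theta_k\|_{\rm op}\to0$ in probability, and condition on the past. With probability tending to one, $\tilde\theta_k$ lies in a fixed ball, by Lemma 10(i) and because $g_m\in S$ for $m<k$.

For each query $j$ of step $k$, let $c_j(z)$ be the difference quotient in (2) with direction $z$. Put $\tilde c_j(z)=\langle\nabla\mathcal R_j(\tilde\theta_k),z\rangle$.

*Replacing the coefficients.* By Lemma 10(iii), the odd function $(c_j-\tilde c_j)\circ\Pi$ is Lipschitz with constant
$$\Lambda=C\inf_{M\ge1}\big(M(e_k+4\epsilon\sqrt n)+\tau_M(\tilde\theta_k)\big).$$
By (6), $\Lambda\to0$ in probability. The means $m_j$ in Lemma 11 have norm at most $\Lambda$, and $B\asymp n$. Therefore
$$\Big\|\frac1B\sum_j\big(c_j(z_j)-\tilde c_j(z_j)\big)z_j\Big\|_{\rm op}\to0\quad\text{in probability}.$$

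*Separating signal and noise.* Let $P$ project onto the span of the $N$ vectors $\nabla f(x_i;\tilde\theta_k)$. The variable $\tilde c_j(z_j)$ depends only on $(\pi_j,Pz_j)$. Put $\sigma^2=\sum_j\tilde c_j(z_j)^2$. The range of $P$ has dimension at most $N$, so Chebyshev's inequality gives, in probability,
$$\Big\|\frac1B\sum_j\tilde c_j(z_j)Pz_j-\nabla\mathcal R(\tilde\theta_k)\Big\|\to0,\qquad\frac{\sigma^2}B-V(\tilde\theta_k)\to0.$$

Take a fresh standard Gaussian $z'$, and set
$$g_k=Pz'+\sigma^{-1}\sum_j\tilde c_j(z_j)P^\perp z_j,$$
with $g_k=z'$ if $\sigma=0$. Given the past and all $(\pi_j,Pz_j)$, this vector is standard Gaussian. It is thus independent of the past. Moreover,
$$\frac1B\sum_j\tilde c_j(z_j)P^\perp z_j=\frac\sigma B\,(g_k-Pz').$$
We have $\|g_k\|_{\rm op}\le4\sqrt n$ with probability tending to one, and $\|Pz'\|=O_{\mathbb P}(1)$. So the right side differs from $\sqrt{V(\tilde\theta_k)/(\alpha n)}\,g_k$ by $o_{\mathbb P}(1)$ in operator norm.

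Hence $e_{k+1}\to0$ in probability. The limits follow from Lemma 10(ii) and Appendix A.1. ∎

### B.7 Proof of Theorem 7

Both claims are trivial for $q\ge n$, so assume $q<n$. Fix a hidden matrix $W$ of $\theta_0$. Reveal all other layers and the algorithm's random seed. A forward pass can now be computed from one product $Wu$, where $u$ is already known. We add one extra pass, specified below.

By Gram–Schmidt, padding if necessary, all products are determined by $We_1,\dots,We_{q+1}$. Here the $e_j$ are orthonormal, and each is determined by the revealed information and the earlier answers. Rotation invariance and induction give two facts:

1. The vectors $\sqrt n\,We_j$ are independent standard Gaussians, independent of the revealed information.
2. Given the whole transcript, $WP^\perp$ has the law of $W'P^\perp$. Here $P$ projects onto the span of the $e_j$, and $W'$ is a fresh copy of $W$.

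*(a)* Take $W=\theta_0^{l+1}$, and let the extra pass be $(0,x)$. Then $a=a^{l-1}$, $h^l$ and $\delta^{l+1}$ are determined by the transcript. So is $\hat\delta=n\widehat Ga/\|a\|^2$; if $a=0$, then $G=0$ and there is nothing to prove. Testing on $a$ gives
$$\|\widehat G-G\|_{\rm op}\ge\|a\|_n\|\hat\delta-\delta^l\|_n,\qquad\|G\|_{\rm op}=\|a\|_n\|\delta^l\|_n.$$

Let $J=\operatorname{diag}\varphi'(h^l)$. By fact 2, $\delta^l=JW^\top\delta^{l+1}$ is conditionally a known vector plus $\|\delta^{l+1}\|_nJP^\perp g$, with $g$ standard Gaussian. The variable $\|JP^\perp g\|_n^2$ has mean at least $\|\varphi'(h^l)\|_n^2-\kappa^2(q+1)/n$ and variance at most $2\kappa^4/n$.

Shifting a centred Gaussian cannot increase the probability of a centred ball (Anderson, 1955). Therefore
$$\|\hat\delta-\delta^l\|_n^2\ge\|\delta^{l+1}\|_n^2\big(\|\varphi'(h^l)\|_n^2-\kappa^2q/n-o_{\mathbb P}(1)\big).$$

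At step zero, downward induction in (5) gives $D^l=0$, because $\mathbb E[\varphi''(\xi^{l+1})\zeta^{l+1}]=0$. Hence $b^l=\zeta^l$, and
$$\|\delta^l\|_n^2\to\mathbb E\varphi'(\xi^l)^2\cdot\mathbb E(\delta^{l+1})^2.$$
Since $\varphi$ is nonconstant, induction shows that every $\xi^l$ is nondegenerate and that both factors are positive. Dividing proves (a).

*(b)* Take $W=\theta_0^L$, and let the extra pass be $(\Delta,x)$. Let $Z$ have columns $\sqrt n\,We_j$. In that pass,
$$h^L=Wa^{L-1}=Zc,\qquad\|c\|=\|a^{L-1}\|_n.$$
With probability at least $1-Ce^{-n}$, the revealed layers have operator norm at most 4. Then $\|c\|\le C$, and the output is $F(Zc)$ for the $C/\sqrt n$-Lipschitz function $F(y)=\langle b^L,\varphi(y)\rangle_n$.

By fact 1, $F$ is independent of $Z$. Lemma 12 shows that $F(Zc)$ is within $C\sqrt{(q+\log n)/n}$ of
$$\mathbb E_gF(\|c\|g)=\langle b^L,\mathbf 1\rangle_n\,\mathbb E_{g_1}\varphi(\|c\|g_1)$$
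with probability at least $1-1/n$. Finally, $\langle b^L,\mathbf 1\rangle_n\sim\mathcal N(0,1/n)$, so its absolute value is at most $C\sqrt{\log n/n}$ with probability at least $1-1/n$. ∎

### B.8 Proof of Corollary 8

Gradients and directions now refer to the trained layers only. Theorem 1 and Corollary 2(b) hold with the same proofs. In (5), the residual terms of the frozen layers are deleted, which preserves every bound in Lemma 13.

Let $\gamma_0>0$ be the limit of $\|\nabla\mathcal R(\theta_0)\|$. By Lemma 10(iii) and (6), there is $\rho_0\in(0,1/2]$ such that, with probability tending to one,
$$\|\nabla\mathcal R(\theta)-\nabla\mathcal R(\theta_0)\|\le\gamma_0/10\quad\text{whenever}\quad\|\theta-\theta_0\|_{\rm op}\le\rho_0.$$
Take $t=\min(t_0,\rho_0/G_0^2)$. Every FO run with $\eta K=t$, including $K=1$, stays in this ball. By the mean value theorem, there are vectors $u,u'$ of norm at most $\gamma_0/10$ with
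$$\mathcal R(\bar\theta_K)-\mathcal R(\theta_0)=-t\langle\nabla\mathcal R(\theta_0)+u,\nabla\mathcal R(\theta_0)+u'\rangle\le-t\gamma_0^2/2.$$

Put $\gamma=t\gamma_0^2/4$. Apply Corollary 2(b) with $B=1$, single-example batches, and $K=\lceil\alpha n\rceil$ for a large constant $\alpha$. ZO descent then lowers $\mathcal R$ by $\gamma$, respects the constraint, and uses $2K$ passes.

Conversely, apply Theorem 7(b) to each training input, both for the algorithm's output and for $\Delta=0$. With $c'n$ passes, $\mathcal R$ changes by at most $C\sqrt{c'}+o(1)$. This is less than $\gamma$ for small $c'$. ∎

### B.9 Proof of Proposition 9

The cited proofs use the architecture only through Lemma 10, the bound (6), and the shapes of the parameter blocks. Each block has one dimension equal to $n$ and the other at most $n$, as before.

Each instruction is bounded and Lipschitz on bounded sets, in the norms $\|\cdot\|_{\rm op}$, $\|\cdot\|_n$ and $|\cdot|$. This gives the forward estimates of Lemma 10.

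Give each vector $u$ the adjoint $b_u=n\,\partial f/\partial u$, and each scalar $s$ the adjoint $\beta_s=\partial f/\partial s$. Reverse-mode differentiation adds the following terms.

| Instruction | Contributions |
|---|---|
| $u=\sqrt n\,\theta^lx'$ | $b_ux'^\top/\sqrt n$ to $\nabla_{\theta^l}f$ |
| $u=\theta^lv$ | $(\theta^l)^\top b_u$ to $b_v$, and $b_uv^\top/n$ to $\nabla_{\theta^l}f$ |
| $u=\varphi(v)$ | $\varphi'(v)\odot b_u$ to $b_v$ |
| $u=sv+s'v'$ | $sb_u$ to $b_v$, $\langle b_u,v\rangle_n$ to $\beta_s$, and likewise for $v',s'$ |
| $s=\langle u,v\rangle_n$ | $\beta_sv$ to $b_u$, and $\beta_su$ to $b_v$ |
| $s=\psi(s_1,\dots,s_m)$ | $\beta_s\partial_i\psi$ to $\beta_{s_i}$ |

All these terms are bounded on bounded sets. All but the third row are also Lipschitz there. The third row is handled by the truncation in Lemma 10, which adds $C(Me+\tau_M(\bar\theta))$ to the error. Thus Lemma 10 holds for the program.

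For fixed $K$, each weight update is a sum of boundedly many rank-one terms, plus a Gaussian term in the case of (3). Both FO descent and (3) are therefore tensor programs. Their only nonlinear coordinatewise maps are $\varphi(v)$ and $\varphi'(v)b$, which grow at most linearly. The limit variables are thus sub-Gaussian, and (6) follows as in Appendix A.1. ∎
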